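# The number of robust canonical directions in a sieve of dimension $p$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust canonical correlation analysis defines each new direction through null association with the previous ones. When association is governed by a scatter operator, a sieve of dimension $p$ holds at most $p$ such directions. We show that, without this assumption, the right order for rank correlations is $p^2$, and that no association measure defined at all bivariate densities avoids quadratic growth. We construct a random vector in $\mathbb R^p$, with a density, having at least $p^2/72$ projections such that the law of any two is unchanged when one of them changes sign. Conversely, for any distribution, at most $p^2$ nonconstant projections have pairwise null Kendall correlation and at most $3p^2/2$ have pairwise null Spearman correlation. For Spearman's coefficient, the first $\lceil p^2/72\rceil$ population canonical directions of two random curves can be unique up to sign and still lie in a $p$-dimensional subspace. Finally, more than $p$ pairwise sign-symmetric projections cannot occur when the moment of order $1-1/(p+2)$ is finite, while for $p\ge52$ they can occur with a finite moment of order $1-19/(p-32)$.

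*Key words:* Association measures, Canonical correlation, Heavy tails, Rank correlation, Sieves

*AMS Subject Classification:* MSC 62H20; MSC 62G35; MSC 60E05

## 1. Introduction

Canonical correlation analysis describes the dependence between two random vectors, or two random curves, through a sequence of pairs of directions. Each pair maximizes the correlation among projections that are uncorrelated with the earlier ones. For curves the search has to be regularized (Leurgans et al. [11]), for instance by restricting it to a finite-dimensional subspace, called a sieve. Uncorrelated nonconstant variables are linearly independent, so a sieve of dimension $p$ is exhausted after $p$ steps.

Robust versions replace the Pearson correlation by another association measure; see Branco et al. [4] and Alfons et al. [1]. Alvarez, Boente and Kudraszow [2] carried this approach to functional data and proved consistency for the first pair, and Boente and Kudraszow [3] treated a penalized version. Section 8 of [2] proposes to obtain further pairs under null-association constraints, and identifies these constraints as the main obstacle to extending the theory. Under assumption **C3** of [2], the constraints are orthogonality relations for a scatter operator, and the count remains $p$. In general they are not linear. This raises two questions. How far can the recursion be continued inside a sieve? Can a good choice of association measure restore the usual count?

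In this paper, we show that for Kendall's and Spearman's coefficients the maximal length of the recursion is of order $p^2$. The lower bound does not depend on the measure: a single distribution has at least $p^2/72$ projections that are pairwise null-associated for every association measure defined at their laws. The mechanism is an exact symmetry of all the bivariate marginals. We also determine how heavy the tails must be for this symmetry to hold among more than $p$ projections. The critical moment order is $1-\Theta(1/p)$.

The closest earlier results concern signs of linear forms. Forster's theorem [8] implies that at most $p^2$ nonvanishing linear forms on $\mathbb R^p$ have pairwise orthogonal signs, and Sherstov [13] derived a quadratic bound for nearly orthogonal halfspaces. Our Kendall bound is Forster's argument, adapted to allow ties. The Spearman bound needs a further argument on triples of points. In the other direction, tensor powers of a $4\times4$ Hadamard matrix are known to give $4^k$ orthogonal signs in dimension $3^k$. Such examples control only signs, whereas a statement about all association measures requires control of entire bivariate laws. Our constructions use two classical ideas. One is to isolate a term of a sum by means of quadratic exponents, as in Strassen [14]. The other is that heavy tails can reconcile symmetric marginals with linear relations that expectations would forbid, as in Chen and Shepp [5] and Rubin and Sellke [12].

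The rest of the paper has the following structure. Section 2 sets the notation and introduces pairwise sign-symmetry. Section 3 contains the quadratic bounds and their consequences for canonical analysis. Section 4 studies the role of moments, and Section 5 gives some concluding remarks. All proofs are in the Appendix.

## 2. Notation and Preliminaries

### 2.1. Association measures

As in [1, 2], an association measure is a functional $\rho(S,T)$ of the law of $(S,T)$ satisfying, on its domain,

(i) $\rho(S,T)=\rho(T,S)$;

(ii) $\rho(aS+b,cT+d)=\operatorname{sgn}(ac)\rho(S,T)$ for $ac\neq0$;

(iii) $\rho^2(S,T)\le1$.

Kendall's coefficient is $\tau(S,T)=\mathrm E\operatorname{sgn}\{(S-S')(T-T')\}$, where $(S',T')$ is an independent copy of $(S,T)$. Spearman's coefficient $\rho_{\rm S}(S,T)$ is the Pearson correlation of $\phi_S(S)$ and $\phi_T(T)$, where $\phi_S(s)=\mathrm E\operatorname{sgn}(s-S)$. Thus ties receive mid-ranks. The normalized coefficients used in [2] have the same zeros and the same maximizers.

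### 2.2. Canonical sequences

Let $X$ and $Y$ be random elements of separable Hilbert spaces. Write $\rho_{XY}(u,v)=\rho(\langle u,X\rangle,\langle v,Y\rangle)$, and define $\rho_{XX}$ and $\rho_{YY}$ similarly. Fix search spaces $\mathcal V_1$ and $\mathcal V_2$, which may be sieves or the whole spaces. The recursion of [2, Section 8] is

$$
(\Phi_k,\Psi_k)\in\operatorname*{argmax}_{(u,v)\in\mathcal B_k}\rho_{XY}(u,v),\qquad \rho_k=\rho_{XY}(\Phi_k,\Psi_k). \tag{1}
$$

Here $\mathcal B_k$ consists of the pairs of unit vectors in $\mathcal V_1\times\mathcal V_2$ that give nonconstant projections and satisfy $\rho_{XX}(u,\Phi_j)=\rho_{YY}(v,\Psi_j)=0$ for $j<k$. A solution of (1) for $k=1,\dots,N$ is a *canonical sequence of length $N$*. The sieve estimators correspond to the empirical distribution.

We refer to the following assumptions of [2], with their original labels.

**A2** $\rho(S,S)=1$ for every nonconstant $S$.

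**C2** $\rho_{XY}^2$ is continuous at $(\Phi_1,\Psi_1)$.

**C3** Each of $\rho_{XX}^2$, $\rho_{YY}^2$ and $\rho_{XY}^2$ is a strictly increasing function, vanishing at zero, of the corresponding squared correlation induced by a positive definite operator $\Gamma$. (We only need this part of **C3**.)

**C4** The first pair is unique up to sign, and $\sup_{\mathcal B_2}|\rho_{XY}|<\rho_1$.

Under **C3**, the $\Phi_k$ are orthogonal for the first diagonal block of $\Gamma$, so at most $p$ of them lie in any $p$-dimensional subspace.

### 2.3. Pairwise sign-symmetry

We call $S_1,\dots,S_N$ *pairwise sign-symmetric* if none of them is almost surely zero and

$$
(S_i,S_j)\overset{d}{=}(-S_i,S_j)\qquad\text{for all } i\ne j. \tag{2}
$$

By (ii), condition (2) gives $\rho(S_i,S_j)=0$ for every association measure defined at this law. It also gives $\mathrm E\,\phi(S_i)\psi(S_j)=0$ whenever $\phi$ is odd and the product is integrable.

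For $\alpha\ge0$, let $M_\alpha(p)$ be the largest $N$ for which some random vector $X\in\mathbb R^p$ with $\mathrm E\|X\|^\alpha<\infty$ has $N$ pairwise sign-symmetric projections $u_i^\top X$. When $\alpha=0$ there is no moment condition. The standard normal law gives $M_\alpha(p)\ge p$, and $M_\alpha(p)$ is nondecreasing in $p$ and nonincreasing in $\alpha$. The next lemma shows that examples can always be taken to have densities.

**Lemma 2.1.** *Let $0<\alpha\le1$ and $N\le M_\alpha(p)$. Let $\mathcal H_p$ be a $p$-dimensional subspace of a separable Hilbert space $\mathcal H$. There are a random element $X\in\mathcal H$ with $\mathrm E\|X\|^\alpha<\infty$ and unit vectors $u_1,\dots,u_N\in\mathcal H_p$ such that the $\langle u_i,X\rangle$ are pairwise sign-symmetric. Moreover, the projections of $X$ on any finite linearly independent set have an everywhere positive joint density.*

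## 3. The number of null-associated directions

### 3.1. Quadratic bounds

Our first result gives a lower bound that holds for all association measures at once.

**Theorem 3.1.** *For every $p\ge1$ there is $\alpha>0$, depending on $p$, such that $M_\alpha(p)\ge p^2/72$. In particular, some random vector in $\mathbb R^p$ with a positive density has at least $p^2/72$ projections that are pairwise null-associated for every association measure defined at their bivariate laws.*

The proof first chooses the directions so that, after any two projections are forced to vanish, all other pairs can still be made almost sign-symmetric. This allows the asymmetry of one pair to be cancelled exactly, by adding mass far from the origin, with little effect on the other pairs. Repeating the correction gives a convergent series of measures.

For rank correlations the order $p^2$ cannot be exceeded, whatever the distribution.

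**Theorem 3.2.** *Let $X$ be any random vector in $\mathbb R^p$, and assume that none of $S_i=u_i^\top X$, $1\le i\le N$, is almost surely constant.*

*(a) If $\tau(S_i,S_j)=0$ for all $i\ne j$, then $N\le p^2$.*

*(b) If $\rho_{\rm S}(S_i,S_j)=0$ for all $i\ne j$, then $N\le 3p^2/2$.*

**Remark 3.1.** Theorems 3.1 and 3.2(a) give $p^2/72\le M_0(p)\le p^2$. Since Theorem 3.2 allows atoms, it applies to empirical distributions. With sieves of dimensions $p$ and $q$, the Kendall and Spearman estimators of [2] therefore stop after at most $\min(p,q)^2$ and $\frac32\min(p,q)^2$ steps, respectively, for every sample.

### 3.2. Consequences for canonical analysis

The directions of Theorem 3.1 do arise from the recursion (1). For Spearman's coefficient, which is the measure recommended in [2], they can be made the only solution.

**Theorem 3.3.** *Let $\mathcal H_p$ be a $p$-dimensional subspace of a separable Hilbert space $\mathcal H$, let the search spaces be subspaces of $\mathcal H$ containing $\mathcal H_p$, and put $N=\lceil p^2/72\rceil$. There are a law $\mu$ on $\mathcal H$ and unit vectors $u_1,\dots,u_N\in\mathcal H_p$ with the following properties.*

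*(a) If $Y=X\sim\mu$, then $(u_k,u_k)_{k\le N}$ is a canonical sequence with $\rho_1=\dots=\rho_N=1$, for every association measure that satisfies **A2** and is defined at all pairs of nonconstant projections of $X$.*

*(b) For each $0<\delta<1$ there is a pair $(X,Y)$ with both marginals equal to $\mu$ such that, for Spearman's coefficient, the only solutions of (1) are $\pm(u_k,u_k)$ for $k\le N$, and*
$$1>\rho_1>\rho_2>\dots>\rho_N>1-\delta .$$
*Assumptions **C2** and **C4** hold for this pair.*

**Remark 3.2.** For $p>72$, part (b) yields more than $p$ identified canonical directions in $\mathcal H_p$, all with association close to one. Hence **C2** and **C4** cannot replace **C3** in an extension of [2] that needs the canonical directions to be linearly independent. By Theorem 3.2(b), the order $p^2$ in part (b) is optimal.

## 4. The role of moments

The Pearson correlation rules out more than $p$ pairwise sign-symmetric projections when second moments are finite. The actual threshold lies just below the first moment, at a distance of order $1/p$.

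**Theorem 4.1.** *(a) If $\alpha\ge1-1/(p+2)$, then $M_\alpha(p)=p$.*

*(b) If $p\ge52$ and $0\le\alpha\le1-19/(p-32)$, then $M_\alpha(p)\ge p+1$.*

Thus Cauchy tails never allow an extra direction, while any fixed moment order below one does so in high enough dimension. The excess is then polynomial.

**Theorem 4.2.** *For every $\alpha\ge0$, the limit $\beta(\alpha)=\lim_{p\to\infty}\log M_\alpha(p)/\log p$ exists. It satisfies*

$$
\beta(\alpha)=1\quad(\alpha\ge1),\qquad 1<\beta(\alpha)\le\frac4{2+\alpha}\quad(0<\alpha<1),\qquad \lim_{\alpha\downarrow0}\beta(\alpha)=\beta(0)=2 .
$$

*More precisely, $M_\alpha(p)\le p^{4/(2+\alpha)}$ for all $p$ and all $0<\alpha<1$.*

**Remark 4.1.** The last inequality shows that the moment order in Theorem 3.1 must be $O(1/\log p)$. The results of this section concern the symmetry (2). They do not bound the number of directions that are null-associated for one particular measure.

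## 5. Concluding remarks

Outside the setting of **C3**, a null-association constraint need not remove a dimension. For rank correlations, a sieve of dimension $p$ can carry a number of canonical directions of order $p^2$, and no more. Changing the association measure does not prevent quadratic growth, as long as the measure is defined at all bivariate laws with a density.

Our lower bounds concern the population functionals, while the upper bounds of Theorem 3.2 also cover the estimators. We have not determined the best constants or the value of $\beta(\alpha)$ for $0<\alpha<1$. We also do not know whether the measure based on a bivariate $M$-scatter matrix admits a polynomial upper bound.

## Appendix: Proofs

### A.1. Proof of Lemma 2.1

Take $Z\in\mathcal H_p$ with $\mathrm E\|Z\|^\alpha<\infty$ and pairwise sign-symmetric projections $\langle u_i,Z\rangle$. Let $\mathcal L$ be the smallest subspace that contains $Z$ almost surely. We may replace each $u_i$ by its normalized orthogonal projection on $\mathcal L$. Define

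$$X=G+\sum_{k\ge1}2^{-k}\gamma_kZ_k ,$$

where the $Z_k$ are copies of $Z$, the $\gamma_k$ are standard normal, $G$ is centered Gaussian on $\mathcal L^\perp$ with injective covariance, and all are independent.

Subadditivity of $t\mapsto t^\alpha$ shows that the series converges almost surely and that $\mathrm E\|X\|^\alpha<\infty$. Property (2) is preserved by multiplication by an independent scalar, by independent sums and by limits, so it holds for the $\langle u_i,X\rangle$. The $Z_k$ span $\mathcal L$ almost surely. Given them, $X$ is therefore Gaussian with injective covariance, which gives the positive densities. ∎

### A.2. Proof of Theorem 3.1

The case $p\le72$ follows from $M_\alpha(p)\ge p$. Otherwise, put $P=\lfloor p/4\rfloor+1$, choose a power of two $m\in[P/3,2P/3]$, and let $m'=P-m$. Then
$$N=mm'\ge 2P^2/9\ge p^2/72,\qquad 4(m+m'-1)\le p .$$
We work in the space of vectors $x=(x_0,\dots,x_{m+m'-2})$ with blocks $x_a\in\mathbb R^4$.

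For a finite measure $Q$ on $\mathbb R^2$, let $Q^*$ be its image under $(s,t)\mapsto(-s,t)$. Its *asymmetry* is $\mathfrak a(Q)=\|Q-Q^*\|$, where $\|\cdot\|$ is the total variation norm. Asymmetry is convex, is unchanged by rescaling either coordinate, and satisfies $|\mathfrak a(Q)-\mathfrak a(Q')|\le2\|Q-Q'\|$. If $Q$ is centrally symmetric, reflecting either coordinate gives the same measure, so it is enough to consider unordered pairs. We write $\nu[k,l]$ for the image of a measure $\nu$ under $x\mapsto(u_k^\top x,u_l^\top x)$, and we set $\varepsilon=N^{-2}$.

**Step 1: the directions.** We construct $u_1,\dots,u_N$, any four of them linearly independent, together with centrally symmetric integrable random vectors $W_{ij}$, $i<j$, such that

* $u_i^\top W_{ij}=u_j^\top W_{ij}=0$;
* for distinct $k,l\notin\{i,j\}$, the law of $(u_k^\top W_{ij},u_l^\top W_{ij})$ has a density and asymmetry at most $\varepsilon$.

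Let $(H_{hy})_{0\le h,y<m}$ be a Hadamard matrix. Put $v_h=(1,h,h^2,h^3)^\top$, so that any four of the $v_h$ are linearly independent. Index the directions by $i=(g,h)$ with $0\le g<m'$ and $0\le h<m$. For $0<\eta<1$, define

$$u_i^\top x=\sum_{y=0}^{m-1}\eta^{y^2}H_{hy}\,v_h^\top x_{g+y}.$$

For $0\le r<m$, let $D_r$ multiply block $a$ by $\eta^{-2ra}$. Completing the square gives

$$
u_i^\top D_r\xi=\eta^{-r^2-2rg}L^\eta_{i,r}(\xi),\qquad L^\eta_{i,r}(\xi)=\sum_{y=0}^{m-1}\eta^{(y-r)^2}H_{hy}\,v_h^\top\xi_{g+y}. \tag{3}
$$

As $\eta\to0$, the form $L^\eta_{i,r}$ tends to $L^0_{i,r}(\xi)=H_{hr}v_h^\top\xi_{g+r}$. For fixed $r$, any four of these limits are linearly independent, because different values of $g$ use different blocks. For small $\eta$ the same holds for the $L^\eta_{i,r}$, and hence for the $u_i$.

Fix $i<j$. Let $\xi^r$ be standard normal on the subspace $\{L^\eta_{i,r}=L^\eta_{j,r}=0\}$. For distinct $k,l\notin\{i,j\}$, let $Q^\eta_r$ be the law of $(L^\eta_{k,r}(\xi^r),L^\eta_{l,r}(\xi^r))$. By the linear independence just noted, this is a nonsingular centered normal law whose covariance is continuous at $\eta=0$. Fix $\eta>0$ so small that $\|Q^\eta_r-Q^0_r\|\le\varepsilon/4$ for all choices of the indices, and set

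$$W_{ij}=e^{U}D_R\,\xi^R .$$

Here $R$ is uniform on $\{0,\dots,m-1\}$, $U$ is uniform on $[0,T]$, and $R$, $U$ and $(\xi^r)_r$ are independent. By (3), only the bound on the asymmetry remains to be checked.

Replace each $Q_r^\eta$ by $Q_r^0$, keeping the scale factors in (3). This changes the asymmetry by at most $\varepsilon/2$. At $\eta=0$ the blocks of $\xi^r$ are independent. Block $g+r$ is standard normal on the orthogonal complement of $\{v_h:(g,h)\in\{i,j\}\}$, and this law does not depend on $r$. Write $k=(g,h)$ and $l=(g',h')$.

If $g\ne g'$, each $Q^0_r$ is a product of centered normal laws. Rescaling and mixing leave its asymmetry equal to zero.

If $g=g'$, the pair has the law of
$$e^{U+c_R}(H_{hR}A,\;H_{h'R}B),\qquad c_r=(r^2+2rg)\log(1/\eta),$$
where $(A,B)$ is centered normal and independent of $(U,R)$. Deleting $c_R$ changes this law by at most $2\max_r c_r/T$, which is at most $\varepsilon/4$ for large $T$. The resulting law is that of $e^U(H_{hR}H_{h'R}A,B)$. It has asymmetry zero, since orthogonality of the rows of $H$ makes $H_{hR}H_{h'R}$ a fair sign.

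In both cases the original asymmetry is at most $\varepsilon$.

**Step 2: prescribing one pair.** For $i<j$, choose a linear map $b$ on $\mathbb R^2$ with $(u_i^\top b(z),u_j^\top b(z))=z$. Let $\nu_{ij}^z$ be the law of

$$\sigma\{b(z)+\Lambda\|z\|W_{ij}\},$$

where $\sigma$ is an independent fair sign. Then $\nu^z_{ij}[i,j]$ puts mass $1/2$ at each of $z$ and $-z$. We claim that, for large $\Lambda$,

$$
\sum_{k<l,\ (k,l)\ne(i,j)}\mathfrak a(\nu^z_{ij}[k,l])\le1\qquad\text{for all } z \text{ and all } i<j. \tag{4}
$$

This is trivial for $z=0$. For $z\neq0$, divide each coordinate with index outside $\{i,j\}$ by $\Lambda\|z\|$. The contribution of $b(z)$ to that coordinate becomes a shift of size $O(1/\Lambda)$, uniformly in $z$. These coordinates have a density and translation is continuous in $L^1$. For large $\Lambda$, deleting the shifts thus changes the law by at most $\varepsilon/2$.

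If $k,l\notin\{i,j\}$, the remaining law has asymmetry at most $\varepsilon$ by Step 1. If exactly one index belongs to $\{i,j\}$, say $k$, the remaining law is that of $(\sigma c,\sigma u_l^\top W_{ij})$ for a constant $c$. Its coordinates are independent and symmetric, so its asymmetry is zero. Each term in (4) is therefore at most $2\varepsilon$, and there are fewer than $N^2/2$ terms.

**Step 3: exact symmetry.** Let $\mu_0$ be the standard normal law. Suppose that centrally symmetric finite measures $\mu_0,\dots,\mu_t$ have been defined, and let $\bar\mu_t$ be their sum. Put

$$\Delta_{ij}=\bar\mu_t[i,j]-\bar\mu_t[i,j]^*,\qquad a_t=\sum_{i<j}\|\Delta_{ij}\|.$$

Since $\Delta_{ij}^*=-\Delta_{ij}$, the negative part $\Delta_{ij}^-$ has mass $\|\Delta_{ij}\|/2$ and satisfies $(\Delta^-_{ij})^*=\Delta^+_{ij}$. It is centrally symmetric and bounded by $\bar\mu_t[i,j]^*$. Define

$$\mu_{t+1}=\sum_{i<j}\int\nu_{ij}^z\,\Delta_{ij}^-(dz).$$

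The summand indexed by $(i,j)$ has $(i,j)$-marginal $\Delta_{ij}^-$. It adds $\Delta^-_{ij}-\Delta^+_{ij}=-\Delta_{ij}$ to the defect of that pair, cancelling it exactly. By (4), the defects that it creates in all other pairs have total norm at most $\|\Delta_{ij}\|/2$. Hence $a_{t+1}\le a_t/2$, and $\mu_{t+1}$ has mass $a_t/2$.

It follows that $\mu=\sum_t\mu_t$ is finite and that every $\mu[i,j]$ has asymmetry zero. Since $\mu\ge\mu_0$, no projection vanishes almost everywhere. After normalization, $\mu$ gives $N$ pairwise sign-symmetric projections.

Finally, $\int\|x\|\,d\nu_{ij}^z\le C\|z\|$ for a constant $C$. Together with $\Delta^-_{ij}\le\bar\mu_t[i,j]^*$, this gives $\int\|x\|\,d\bar\mu_{t+1}\le K\int\|x\|\,d\bar\mu_t$, with $K$ independent of $t$. By Hölder's inequality, for $0<\alpha<1$,

$$\int\|x\|^\alpha\,d\mu_t\le C'\,(2^{-(1-\alpha)}K^\alpha)^t .$$

The right side is summable for small $\alpha>0$, which proves the bound on $M_\alpha(p)$. The second assertion follows from Lemma 2.1. ∎

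### A.3. Proof of Theorem 3.2

We use the existence theorem for Tyler's scatter estimator (Kent and Tyler [9]; see also Dümbgen and Tyler [7]). Let $y_1,\dots,y_n$ be nonzero vectors in $\mathbb R^d$, and suppose that every subspace of dimension $0<k<d$ contains fewer than $nk/d$ of them. Then there is an invertible matrix $A$ such that the unit vectors $w_i=Ay_i/\|Ay_i\|$ satisfy

$$
\sum_{i=1}^n w_iw_i^\top=\frac nd\,I_d. \tag{5}
$$

**A reduction.** We pass to a subspace, as in Diakonikolas et al. [6]. Among nonzero subspaces $\mathcal V\subset\mathbb R^p$ maximizing $\#\{i:u_i\in\mathcal V\}/\dim\mathcal V$, choose one of least dimension $d$. Relabel so that the directions it contains are $u_1,\dots,u_n$. Then $n/d\ge N/p$, and the theorem above applies inside $\mathcal V$.

Let $Z$ be $A^{-\top}$ times the coordinate vector of the projection of $X$ on $\mathcal V$. For $i\le n$, the variable $w_i^\top Z$ is a positive multiple of $S_i$. A bound $n\le Cd^\gamma$ with $\gamma\ge1$ implies $N\le pn/d\le Cp^\gamma$, so it suffices to bound $n$. From (5) and $|w_i^\top z|\le\|z\|$ we get

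$$
\sum_{i=1}^n|w_i^\top z|\ge\frac nd\|z\|\qquad(z\in\mathbb R^d). \tag{6}
$$

Let $Z_1,Z_2,Z_3$ be independent copies of $Z$. Write $e(z)=z/\|z\|$, with $e(0)=0$.

**(a)** Put $D=Z_1-Z_2$ and $V=\sum_i\operatorname{sgn}(w_i^\top D)w_i$. The null Kendall correlations give $\mathrm E\|V\|^2\le n\Pr(D\ne0)$. On $\{D\ne0\}$, (6) gives $\|V\|\ge V^\top e(D)\ge n/d$. As $\Pr(D\ne0)>0$, we obtain $n\le d^2$.

**(b)** Define
$$f_i(z)=\mathrm E\operatorname{sgn}\{w_i^\top(z-Z)\},\qquad V(z)=\sum_if_i(z)w_i,\qquad R(z)=\mathrm E\,e(z-Z).$$
The $f_i(Z)$ are centered and, by assumption, orthogonal. Let $\varpi>0$ be the probability that $Z_1,Z_2,Z_3$ are not all equal. Below, a cyclic sum is a sum over the three cyclic permutations of $(1,2,3)$.

For real $a_1,a_2,a_3$, the cyclic sum of $\operatorname{sgn}(a_1-a_2)\operatorname{sgn}(a_1-a_3)$ is $1$ unless all three are equal, when it is $0$. Hence
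$$\mathrm E\|V(Z)\|^2=\sum_i\mathrm Ef_i^2(Z)\le n\varpi/3 .$$
With $e_{rs}=e(Z_r-Z_s)$, the cyclic sum of $e_{12}^\top e_{13}$ equals
$$\tfrac12\left(\|e_{12}\|^2+\|e_{23}\|^2+\|e_{31}\|^2-\|e_{12}+e_{23}+e_{31}\|^2\right)\le\tfrac32 ,$$
and it vanishes when the three points coincide. Thus $\mathrm E\|R(Z)\|^2\le\varpi/2$. By the Cauchy–Schwarz inequality,

$$
J:=\mathrm E\,\{V(Z_1)-V(Z_2)\}^\top e_{12}=2\,\mathrm E\,V(Z)^\top R(Z)\le2\varpi\sqrt{n/6}. \tag{7}
$$

For a lower bound, put $a_{ir}=w_i^\top Z_r$. With the convention $0/0=0$,

$$J=\sum_i\mathrm E\,\frac{\{\operatorname{sgn}(a_{i1}-a_{i3})-\operatorname{sgn}(a_{i2}-a_{i3})\}(a_{i1}-a_{i2})}{\|Z_1-Z_2\|}.$$

The numerators are nonnegative, so replacing each denominator by the diameter of $\{Z_1,Z_2,Z_3\}$ can only decrease the sum. The cyclic sum of the $i$th numerator is $2(\max_ra_{ir}-\min_ra_{ir})$, also in the presence of ties. Applying (6) to the difference of a pair of points that attains the diameter gives $J\ge\frac23\varpi\,n/d$. Together with (7), this yields $n\le3d^2/2$. ∎

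### A.4. Proof of Theorem 3.3

Take the law $\mu$ and the unit vectors $u_k$ given by Theorem 3.1 and Lemma 2.1. In (a), the pair $(u_k,u_k)$ is feasible at step $k$ by (2). It has association one by **A2**, which is maximal by (iii).

For (b), define for $u\ne0$
$$f_u(x)=\sqrt3\int\operatorname{sgn}\langle u,x-x'\rangle\,\mu(dx').$$
Each $f_u$ is a centered unit vector of $L^2(\mu)$, bounded by $\sqrt3$. Writing $(\cdot,\cdot)$ for the inner product of $L^2(\mu)$, we have $\rho_{XX}(u,u')=(f_u,f_{u'})$. In particular, the functions $f_k=f_{u_k}$ are orthonormal.

Choose $\lambda_1>\dots>\lambda_N>0$ with sum at most $1/3$. With probability $1-\delta$, take $Y=X\sim\mu$. Otherwise, draw $(X,Y)$ from the law of Lancaster type [10]

$$\Big\{1+\sum_{j=1}^N\lambda_jf_j(x)f_j(y)\Big\}\mu(dx)\mu(dy).$$

This is a probability measure with both marginals equal to $\mu$, and

$$
\rho_{XY}(u,v)=(1-\delta)(f_u,f_v)+\delta\sum_{j=1}^N\lambda_j(f_u,f_j)(f_v,f_j). \tag{8}
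$$

Suppose that the first $k-1$ pairs are $\pm(u_j,u_j)$. Feasibility at step $k$ then means that $f_u$ and $f_v$ are orthogonal to $f_1,\dots,f_{k-1}$. By the Cauchy–Schwarz and Bessel inequalities, (8) is at most $1-\delta+\delta\lambda_k$ in absolute value, and it equals this number exactly when $f_u=f_v=\pm f_k$.

If $u$ and $u_k$ were linearly independent, their projections would have a positive joint density. The identity $f_u=\pm f_k$ would confine these projections to the graph of a strictly monotone function, which is impossible. Hence the only solutions are $\pm(u_k,u_k)$, and $\rho_k=1-\delta+\delta\lambda_k$.

The same bound at step two, with $\lambda_2=0$ if $N=1$, proves **C4**. By dominated convergence, $u\mapsto f_u\in L^2(\mu)$ is continuous at every $u\ne0$, so (8) gives **C2**. ∎

### A.5. Proof of Theorem 4.1

**(a)** It suffices to treat $\alpha=1-1/(p+2)$. If $M_\alpha(p)>p$, some $p+1$ pairwise sign-symmetric projections satisfy a nontrivial linear relation. Discard those with coefficient zero and rescale the rest. We obtain pairwise sign-symmetric variables with

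$$S_1+\dots+S_n=0,\qquad n\le p+1,\qquad 0<\mathcal M:=\sum_i\mathrm E|S_i|^\alpha<\infty .$$

For $K>0$, put $W_K=\sum_iS_i1_{\{|S_i|\le K\}}$, and define

$$m(K)=\sum_i\mathrm E|S_i|1_{\{|S_i|\le K\}},\qquad v(K)=\sum_i\mathrm ES_i^21_{\{|S_i|\le K\}},\qquad t(K)=\sum_i\Pr(|S_i|>K).$$

By (2), all cross terms vanish in the identities $\mathrm E\{W_K\sum_i\operatorname{sgn}S_i\}=m(K)$ and $\mathrm EW_K^2=v(K)$. The linear relation gives $W_K=0$ unless some $|S_i|$ exceeds $K$. Therefore

$$m(K)\le n\,\mathrm E|W_K|\le n\sqrt{v(K)\,t(K)} .$$

By Fubini's theorem,

$$\int_0^\infty m(K)K^{\alpha-2}dK=\frac{\mathcal M}{1-\alpha},\qquad\int_0^\infty v(K)K^{\alpha-3}dK=\frac{\mathcal M}{2-\alpha},\qquad\int_0^\infty t(K)K^{\alpha-1}dK=\frac{\mathcal M}{\alpha}.$$

The Cauchy–Schwarz inequality now gives $\alpha(2-\alpha)\le n^2(1-\alpha)^2$, that is, $(n^2+1)(1-\alpha)^2\ge1$. This is false, because $n^2+1<(p+2)^2$.

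**(b)** Put $N=p+1$ and $L=\lfloor N/17\rfloor-1$, so that $L\ge(p-32)/17>1$. Let $\theta=(1+3/L)/16$, which lies in $(1/16,1)$. We construct an exchangeable, pairwise sign-symmetric vector in $\mathbb R^N$ whose coordinates sum to zero.

*Step 1: a decomposition into integer sequences.* For integers $a,b\ge0$, let
$$R_{ab}=\theta^{\min(a,b)}16^{-|a-b|},$$
and set $R_{ab}=0$ if an index equals $-1$. Put $L_d=\min(4^d,L)$, and let $\mathbf e_a$ be the $a$th unit sequence. For each $a<b$, give the sequence $g=L_{b-a}\mathbf e_a+\mathbf e_b$ the weight $\omega(g)=R_{ab}/L_{b-a}$.

These weights give $\sum_g\omega(g)g_ag_b=R_{ab}$ for $a\ne b$. Since $1/L_d\le4^{-d}+1/L$, their contribution to the $a$th diagonal entry is

$$\theta^a\Big\{\sum_{d\ge1}\frac{L_d}{16^d}+\sum_{d=1}^a\frac{(16\theta)^{-d}}{L_d}\Big\}\le\theta^a\Big\{\frac13+\frac13+\frac1{L(16\theta-1)}\Big\}=\theta^a=R_{aa}.$$

Give $g=\mathbf e_a$ the nonnegative weight needed to reach $R_{aa}$. All the sequences used have nonnegative integer entries with sum at most $L+1$, and

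$$
\sum_g\omega(g)g_ag_b=R_{ab},\qquad\sum_g\omega(g)g_a\le\theta^a\qquad(a,b\ge0). \tag{9}
$$

*Step 2: vectors with sum zero.* Associate with $g$ a vector that has, for each $a$, exactly $16g_a$ entries equal to $16^a$ and $g_a$ entries equal to $-16^{a+1}$. This uses at most $17(L+1)\le N$ entries, and we set the others to zero. The entries sum to zero.

For a vector $s$, let $n_a$ be the number of its entries with absolute value $16^a$, and let $f_a$ be the sum of their signs. For the vector associated with $g$, we have $n_a=16g_a+g_{a-1}$ and $f_a=16g_a-g_{a-1}$, where $g_{-1}=0$. By (9),

$$\sum_g\omega(g)f_af_b=256R_{ab}-16R_{a-1,b}-16R_{a,b-1}+R_{a-1,b-1}.$$

For $a<b$ this is zero, because $R_{a,b-1}=16R_{ab}$ and $R_{a-1,b-1}=16R_{a-1,b}$. For $a=b$ it equals
$$d_a:=256\theta^a-\theta^{a-1}1_{\{a\ge1\}}\in[240\theta^a,256\theta^a].$$
On the other hand, $\sum_g\omega(g)n_a\le32\theta^a$. For each $a$ we may therefore add the vector $(16^a,-16^a,0,\dots,0)$ with weight
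$$\tfrac12\Big\{d_a-\sum_g\omega(g)n_a\Big\}\in[0,128\theta^a].$$
This vector has $n_a=2$, and all its $f_b$ are zero. Over the enlarged family, the weighted sum of

$$
f_af_b-1_{\{a=b\}}n_a=\sum_{i\ne j}\operatorname{sgn}(s_is_j)\,1_{\{|s_i|=16^a,\ |s_j|=16^b\}} \tag{10}
$$

vanishes for all $a,b\ge0$.

*Step 3: symmetry and moments.* By (9), the sequences $g$ whose last nonzero entry has index $b$ have total weight at most $\theta^b$. Their vectors have entries bounded by $16^{b+1}$ in absolute value. Hence the enlarged family has finite total weight. Draw a vector with probability proportional to its weight, permute its entries uniformly, and multiply it by a fair sign. Call the result $S$.

By exchangeability and (10), on the event $\{|S_i|=16^a,|S_j|=16^b\}$ equal and opposite signs have the same probability. By central symmetry, all four sign patterns are then equally likely. Central symmetry also covers the events on which $S_i$ or $S_j$ is zero. This proves (2), and no $S_i$ is almost surely zero.

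The same bounds on the weights give $\mathrm E\|S\|^\alpha<\infty$ whenever $16^\alpha\theta<1$, that is, whenever
$$1-\alpha>\frac{\log(1+3/L)}{\log16}.$$
The right side is at most $51/\{(p-32)\log16\}<19/(p-32)$. Finally, $S_1,\dots,S_{p+1}$ are linear forms in $X=(S_1,\dots,S_p)^\top$. ∎

### A.6. Proof of Theorem 4.2

Let $X$ and $X'$ be independent examples in dimensions $p_1$ and $p_2$, with projections $S_i$ and $S_k'$. The products $S_iS_k'$ are projections of $X\otimes X'$, which has a finite moment of order $\alpha$. They are pairwise sign-symmetric: for two distinct products, apply (2) in a factor where their indices differ. Thus
$$M_\alpha(p_1p_2)\ge M_\alpha(p_1)M_\alpha(p_2).$$
By monotonicity, $M_\alpha(p)\ge M_\alpha(p_0)^{\lfloor\log p/\log p_0\rfloor}$ for every $p_0\ge2$. The limit therefore exists and

$$\beta(\alpha)=\sup_{p\ge2}\frac{\log M_\alpha(p)}{\log p}.$$

Theorem 4.1 gives $\beta(\alpha)=1$ for $\alpha\ge1$ and $\beta(\alpha)>1$ for $\alpha<1$. Theorems 3.1 and 3.2(a) give $\lim_{\alpha\downarrow0}\beta(\alpha)=\beta(0)=2$.

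It remains to prove the upper bound for $0<\alpha<1$. Apply the reduction of Section A.3, and put
$$T_i=w_i^\top Z,\qquad V=\sum_{i=1}^n\operatorname{sgn}(T_i)|T_i|^{\alpha/2}w_i .$$
By (2), $\mathrm E\|V\|^2=\sum_i\mathrm E|T_i|^\alpha\in(0,\infty)$.

On $\{Z\ne0\}$, let $y_i=|T_i|/\|Z\|\le1$ and $B=\sum_iy_i^{1+\alpha/2}$. Then $B\ge n/d$ by (5), and $\|V\|\ge V^\top e(Z)=\|Z\|^{\alpha/2}B$. With $\gamma=2\alpha/(2+\alpha)$, Hölder's inequality gives

$$\sum_i|T_i|^\alpha\le\|Z\|^\alpha n^{1-\gamma}B^\gamma\le n^{1-\gamma}\Big(\frac nd\Big)^{\gamma-2}\|Z\|^\alpha B^2\le\frac{d^{2-\gamma}}n\|V\|^2 .$$

Taking expectations yields $n\le d^{2-\gamma}=d^{4/(2+\alpha)}$, and hence $N\le p^{4/(2+\alpha)}$. ∎
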